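\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Alg}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}

\title{A Short Proof of the Lower Bound for\\ PAC Identification of Many Good Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many pulls are needed to identify any $k$ of the best $m$ arms of an $n$-armed stochastic bandit, with tolerance $\epsilon$ and mistake probability $\delta$. Let $r=m-k+1$. \citet{RK19} stated the lower bound $\frac{n}{18375\,r\epsilon^2}\ln\frac{\binom{m}{r}}{4\delta}$. We prove the lower bound $\frac{n}{72\,r\epsilon^2}\ln\frac{(m/r)^r}{4\delta}$ in about a page, from first principles, by raising the means of $r$ random arms. This gives their theorem as worded. It also gives their inequality, with their constant, at every admissible choice of parameters with $k=1$ or $m\le 10^{55}(k-1)$. Some restriction is necessary: as a claim about all admissible parameters, their inequality is false. Finally, we determine the worst-case expected sample complexity up to an absolute constant, which shows that the method loses only a constant factor.
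\end{abstract}

\section{Introduction}
\label{sec:intro}

In a stochastic multi-armed bandit, an experimenter learns about a collection of unknown reward distributions, the \emph{arms}, by sampling or \emph{pulling} them one at a time. In the fixed-confidence setting, the aim is to name good arms with a prescribed probability of success after as few pulls as possible. The worst-case cost is known up to a constant factor for finding one nearly best arm \citep{EMM06,MT04}, and for finding the $m$ nearly best arms \citep{KS10,KTAS12}.

When arms are plentiful, it is natural to accept any one of the best $m$ \citep{RK17}, or more generally any $k$ of them. \citet{RK19} and \citet{RLS19} both studied the latter problem, and \citet{KJ20} gave instance-specific bounds for a variant in which $m$ is unknown. Our subject is the main lower bound of \citet[Theorem~3.1]{RK19}, which interpolates between the cases $k=1$ and $k=m$.

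The argument given for that bound follows \citet{KTAS12} and uses instances with three different means. It truncates the number of pulls with Markov's inequality and controls the rewards with Kolmogorov's inequality. It then bounds the likelihood ratio on the surviving trajectories, and ends with a double count over two families of instances. We know of no other proof for general $k$. Our proof uses two different means and applies one standard inequality twice. It needs no truncation, concentration inequality or double count.

Table~\ref{tab:summary} compares the bounds. Section~\ref{sec:def} defines the problem and says exactly how our results relate to the original statement. The whole proof of the lower bound is in Section~\ref{sec:lb}. Section~\ref{sec:tight} examines its tightness, and Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\centering
\caption{Worst-case sample complexity of $(k,m,n)$, multiplied by $\epsilon^2$, up to constant factors. Here $n\ge 2m$ and $r=m-k+1$. The starred bound does not hold for all parameters.}
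\label{tab:summary}
\medskip
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\toprule
Source & Type & Bound\\
\midrule
\citet{RK19} & Lower$^*$ & $\frac nr\ln\binom mr+\frac nr\ln\frac1\delta$\\
 & Upper ($k\ge2$) & $\frac{nk\ln k}{m}\ln\frac k\delta+k\ln^2\frac k\delta$\\
\citet{RLS19} & Lower & $\frac{nk}m+\frac nm\ln\frac1\delta+k\ln\frac k\delta$\\
 & Upper ($2k<m$) & $n\ln\frac{m+2}{m+2-2k}+\frac nm\ln^2\frac1\delta+k\ln\frac k\delta$\\
\midrule
Theorem~\ref{thm:main} & Lower & $n\ln\frac mr+\frac nr\ln\frac1\delta$\\
Theorem~\ref{thm:tight} & Lower and upper & $n\ln\frac mr+\frac nr\ln\frac1\delta+k\ln\frac k\delta$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Definition and Contributions}
\label{sec:def}

Let $\A$ be a set of $n$ arms. Each pull of $a\in\A$ yields an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_a$. List the arms as $a_1,\dots,a_n$ in order of non-increasing mean; the algorithm does not know this order. An arm $a$ is \emph{$(\epsilon,m)$-optimal} if $\mu_a\ge\mu_{a_m}-\epsilon$.

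\paragraph{$(k,m,n)$ Problem.} An instance is a tuple $(\A,n,m,k,\epsilon,\delta)$ with $1\le k\le m<n$ and $\epsilon,\delta\in(0,1]$. A possibly randomised algorithm \emph{solves} $(k,m,n)$ if, on every instance, it stops almost surely, and with probability at least $1-\delta$ its output $S$ consists of $k$ distinct $(\epsilon,m)$-optimal arms. We may assume that $|S|=k$ always, by replacing any other output with a fixed set of $k$ arms.

\medskip
Throughout, $r=m-k+1$. We call the parameters \emph{admissible} if
\[
1\le k\le m,\qquad n\ge 2m,\qquad 0<\epsilon\le\frac1{\sqrt{32}},\qquad 0<\delta\le\frac1{4e}.
\]
Theorem~3.1 of \citet{RK19} states that for each algorithm solving $(k,m,n)$, there is an instance with admissible parameters on which the expected number of pulls is at least
\begin{equation}
\label{eq:original}
\frac1{18375}\cdot\frac1{\epsilon^2}\cdot\frac{n}{m-k+1}\,\ln\frac{\binom m{k-1}}{4\delta}.
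\end{equation}
As worded, this asks for just one admissible choice of parameters. The natural and stronger reading asks for a hard instance at \emph{every} admissible choice. Our contributions address both readings.
\begin{enumerate}
\item We give a short proof of a lower bound valid for all admissible parameters (Theorem~\ref{thm:main}). It has $(m/r)^r$ in place of $\binom m{k-1}=\binom mr$, and $72$ in place of $18375$.
\item We deduce~\eqref{eq:original} itself whenever $k=1$ or $m\le10^{55}(k-1)$ (Corollary~\ref{cor:original}). This proves the theorem as worded. It also proves the stronger reading for, in particular, all $n\le 10^{55}$.
\item We do not prove the stronger reading without restriction, because it is false, whatever positive constant replaces $1/18375$ (Proposition~\ref{prop:counter}).
\item We show that one more use of our lemma yields the exact order of the sample complexity (Theorem~\ref{thm:tight}). Hence, wherever~\eqref{eq:original} is a valid lower bound, our method proves it up to an absolute constant.
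\end{enumerate}

\section{Lower Bound on the Sample Complexity}
\label{sec:lb}

\begin{theorem}[Lower Bound for $(k,m,n)$]
\label{thm:main}
Let $\Alg$ solve $(k,m,n)$. For every admissible choice of parameters, there is an instance with Bernoulli arms on which the expected number of pulls of $\Alg$ is at least
\[
\frac1{72}\cdot\frac1{\epsilon^2}\cdot\frac nr\,\ln\frac{(m/r)^r}{4\delta}.
\]
\end{theorem}

The idea is that a fast algorithm cannot tell whether $r$ random low arms have been raised. If there were $k-1$ high arms before the change, this causes a mistake. If there were $m$, the output avoids all the raised arms, which symmetry makes unlikely.

Raising $r$ arms on top of $k-1$ high ones comes from \citet{RK19}. Obtaining a logarithmic factor by comparison with an instance that has ties is the device used by \citet[Section~3.4]{CLQ17} for a single best arm; see also \citet{SJR17}. Here we apply it to $r$ arms at once.

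\subsection{Bandit Instances}

Let $\Delta=1.1\epsilon$. For $I\subseteq\A$, let $\B^I$ be the Bernoulli bandit with mean $(1+\Delta)/2$ on $I$ and mean $(1-\Delta)/2$ elsewhere. Since $\Delta>\epsilon$,
\begin{equation}
\label{eq:correct}
\text{if } |I|\ge m, \text{ the output } S \text{ is correct for } \B^I \text{ exactly when } S\subseteq I .
\end{equation}
Let $T$ be the largest expected number of pulls of $\Alg$ over the bandits $\B^I$. We may assume $T<\infty$.

Draw a uniformly random pair $(I,Q)$ of disjoint subsets of $\A$, with sizes to be specified, and put $J=I\cup Q$. Write $P,\E$ for the experiment in which $\Alg$ is then run on $\B^I$, and $P',\E'$ for the one in which it is run on $\B^J$. The algorithm sees only rewards, so:
\begin{itemize}
\item under $P$, given $I$ and the run, $Q$ is a uniform subset of $\A\setminus I$ of the specified size;
\item under $P'$, given $J$ and the run, $Q$ is a uniform subset of $J$ of the specified size.
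\end{itemize}

\subsection{Raising the Arms in $Q$}

Let $N_Q$ be the total number of pulls of arms in $Q$, and let $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. The following inequality is standard \citep[Lemma~1]{KCG16}. We include its proof.

\begin{lemma}[Change of Measure]
\label{lem:com}
Every event $F$ satisfies $\kl(P(F),P'(F))\le 3\epsilon^2\,\E[N_Q]$. The same holds with the two experiments exchanged.
\end{lemma}

\begin{proof}
An outcome $\omega$ consists of $(I,Q)$, a finite sequence of pulls and rewards, and $S$. In the ratio $P(\omega)/P'(\omega)$, all factors cancel except those for rewards from $Q$. So each pull in $Q$ adds a bounded term to $\ln(P(\omega)/P'(\omega))$, whose mean given the past is
\[
\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{2\Delta^2}{1-\Delta^2}\le3\epsilon^2 .
\]
As $\E[N_Q]$ is finite, summing gives $\sum_\omega P(\omega)\ln\frac{P(\omega)}{P'(\omega)}\le3\epsilon^2\,\E[N_Q]$. By the log-sum inequality on $F$ and on its complement, the left side is at least $\kl(P(F),P'(F))$. The exchanged case is identical.
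\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $X=12\epsilon^2rT/n$, and take $|Q|=r$ and $|I|\le m$. Under $P$, each arm outside $I$ falls in $Q$ with probability $r/(n-|I|)\le 2r/n$, independently of the run. Hence $\E[N_Q]\le2rT/n$. For $x\ge\frac12$ we have $\kl(x,y)\ge x\ln\frac1y-\ln2\ge\frac12\ln\frac1{4y}$, so Lemma~\ref{lem:com} gives
\begin{equation}
\label{eq:key}
P(F)\ge\frac12\quad\Longrightarrow\quad X\ge\ln\frac1{4P'(F)} .
\end{equation}

\emph{First, take $|I|=k-1$ and $F=\{S\not\subseteq J\}$.} Since $|S|=k$, some arm of $S$ lies outside $I$. Under $P$, the first such arm falls in $Q$ with probability $\frac r{n-k+1}\le\frac r{m+r}\le\frac12$, so $P(F)\ge\frac12$. Since $|J|=m$, \eqref{eq:correct} gives $P'(F)\le\delta$. By~\eqref{eq:key},
\begin{equation}
\label{eq:first}
X\ge\ln\frac1{4\delta}\ge1 .
\end{equation}

\emph{Second, take $|I|=m$ and $F=\{S\subseteq I\}$.} There is room for $Q$ because $m+r\le n$. By~\eqref{eq:correct}, $P(F)\ge1-\delta\ge\frac12$. The event $F$ says that $S\subseteq J$ and that $Q$ lies among the $m+r-k=2r-1$ arms of $J\setminus S$. Under $P'$, $Q$ is a uniform $r$-subset of $J$, so
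\[
P'(F)\le\frac{\binom{2r-1}r}{\binom{m+r}r}\le\Big(\frac{2r}{m+r}\Big)^r\le\Big(\frac rm\Big)^{r/2},
\]
where the last step is $m+r\ge2\sqrt{mr}$. By~\eqref{eq:key},
\begin{equation}
\label{eq:second}
X\ge\frac r2\ln\frac mr-\ln4 .
\end{equation}

Together, \eqref{eq:first} and~\eqref{eq:second} give
\[
r\ln\frac mr+\ln\frac1{4\delta}\le3X+2\ln4\le6X=\frac{72\,\epsilon^2rT}{n}.\qedhere
\]
\end{proof}

\subsection{The Binomial Form}

\begin{corollary}
\label{cor:original}
Let $\Alg$ solve $(k,m,n)$. For every admissible choice of parameters with $k=1$ or $m\le10^{55}(k-1)$, there is an instance on which the expected number of pulls of $\Alg$ is at least~\eqref{eq:original}.
\end{corollary}

\begin{proof}
Let $s=k-1=m-r$. Since $72\cdot255<18375$, it is enough to show $\ln\binom ms\le255\,r\ln\frac mr$. Both sides vanish if $s=0$, so let $s\ge1$. If $s\ge m/2$, then $\ln\frac ms\le\frac rs\le\frac{2r}m$. If $s<m/2$, then $\ln\frac ms\le\ln10^{55}<127<\frac{254r}m$. Using $\binom ms(\frac sm)^s(\frac rm)^r\le1$ and $\frac sm\le\ln\frac mr$, we get in both cases
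\[
\ln\binom ms\le r\ln\frac mr+s\ln\frac ms\le r\ln\frac mr+254\,r\,\frac sm\le255\,r\ln\frac mr.\qedhere
\]
\end{proof}

\section{On the Tightness of the Lower Bound}
\label{sec:tight}

The proof above is complete and uses nothing from this section. We now ask how much more could be true.

\subsection{The Binomial Form Needs a Restriction}

For $k=2$ and $n=2m$, the quantity~\eqref{eq:original} grows like $\ln m$. Yet the cost in this case need not grow with $m$, as the earlier upper bounds in Table~\ref{tab:summary} already indicate. Here is a direct argument.

\begin{proposition}
\label{prop:counter}
Fix $\epsilon$ and $\delta$. There is an algorithm solving $(k,m,n)$ whose number of pulls, for $k=2$, $n=2m$ and all large $m$, depends only on $\epsilon$ and $\delta$. Hence no positive constant multiple of~\eqref{eq:original} is a lower bound for all admissible parameters.
\end{proposition}

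\begin{proof}
Choose $u$ distinct arms uniformly at random, pull each $\lceil2\epsilon^{-2}\ln(4u/\delta)\rceil$ times, and return the $k$ with the highest averages. By Hoeffding's inequality, all $u$ averages are within $\epsilon/2$ of their means with probability at least $1-\delta/2$. The output is then correct, provided at least $k$ of $a_1,\dots,a_m$ were chosen.

For $k=2$ and $n=2m$, the probability that this proviso fails tends to $(u+1)2^{-u}$ as $m\to\infty$. So for all large $m$ we may use a fixed $u$ with $(u+1)2^{-u}<\delta/2$. On all other inputs, use $u=n$.
\end{proof}

One step that fails in the original argument is the first inequality of Appendix~A.2.2 in \citet{RK19}. It adds the probabilities of the events $\{S\subseteq(J\setminus J')\cup I_0\}$ over the $r$-subsets $J'$ of $J$, where $I_0$ is a set of $r$ arms of intermediate mean. These events overlap when $S$ contains two arms of $I_0$, which is possible for $1<k<m$.

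\subsection{The Exact Order of the Sample Complexity}

\begin{theorem}[Sample Complexity of $(k,m,n)$]
\label{thm:tight}
For all admissible parameters, the optimal worst-case expected number of pulls for $(k,m,n)$ is within absolute constant factors of $\Phi/\epsilon^2$, where
\[
\Phi=n\ln\frac mr+\frac nr\ln\frac1\delta+k\ln\frac k\delta .
\]
\end{theorem}

Appendix~\ref{app:tight} contains the proof. Theorem~\ref{thm:main} supplies the first two terms of the lower bound. The third is due to \citet[Theorem~1]{RLS19} for $\delta<e^{-8}/40$, and we derive it from Lemma~\ref{lem:com} for all admissible $\delta$.

The upper bound combines two earlier ideas. \citet{RLS19} run \textsc{Median Elimination} on random groups of arms and test the winners against a threshold. A term $n\ln\frac{m+1}r$ already appears in their upper bound for the case where $\mu_{a_m}$ is known. \citet{GS23}, treating $k=1$ with infinitely many arms, avoid a $\ln^2(1/\delta)$ cost by computing the threshold from many rough estimates and testing only a few arms precisely.

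\section{Conclusion}
\label{sec:conclusion}

The lower bound for finding $k$ of the best $m$ arms follows from raising $m-k+1$ random arms, once on top of $k-1$ high arms and once on top of $m$. The argument recovers the inequality of \citet{RK19} unless $(k-1)/m$ is positive and extremely small. In that regime the inequality can fail, and replacing $\binom mr$ by $(m/r)^r$ repairs it. Like the original statement, our lower bounds assume $n\ge2m$; we have not determined the sample complexity for $m<n<2m$.

\appendix

\section{Proof of Theorem~\ref{thm:tight}}
\label{app:tight}

Write $L=\ln(1/\delta)$, so that $L\ge\ln(4e)>2$.

\subsection{Lower Bound}

Since $\ln\frac1{4\delta}\ge L/3$, Theorem~\ref{thm:main} accounts for the first two terms of $\Phi$. For the third, use the experiments of Section~\ref{sec:lb} with $|I|=m$ and $Q=\{a\}$, and let $F=\{a\in S\subseteq J\}$.

Under $P'$, the arm $a$ is uniform in $J$ given $J$ and the run. Hence
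\[
x:=P'(F)\ge\frac{(1-\delta)k}{m+1},\qquad \E'[N_Q]\le\frac T{m+1}.
\]
Under $P$, the event $F$ says that $S\setminus I=\{a\}$. This needs a mistake, and it needs $a$ to equal the one wrong arm returned. Hence
\[
y:=P(F)\le\frac\delta{n-m}\le\frac{2\delta}{m+1}.
\]
As $1-\delta\ge e/3$, we have $\frac x{ey}\ge\frac k{6\delta}>1$. Also $\kl(x,y)\ge x\ln\frac xy+(1-x)\ln(1-x)\ge x\ln\frac x{ey}$. Lemma~\ref{lem:com}, with the experiments exchanged, now gives
\[
T\ge\frac{(1-\delta)k}{3\epsilon^2}\ln\frac k{6\delta}\ge\frac k{20\epsilon^2}\ln\frac k\delta,
\]
where the last step uses $k/\delta\ge4e$. Thus $T=\Omega(\Phi/\epsilon^2)$.

\subsection{An Algorithm for Small $m$}

We use one published result \citep[Theorem~10]{EMM06}. Given $v$ arms and $\eta,q\in(0,\frac12]$, \textsc{Median Elimination}$(\eta,q)$ makes $O(v\eta^{-2}\ln\frac1q)$ pulls. With probability at least $1-q$, it returns an arm whose mean is within $\eta$ of the largest of the $v$ means.

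\begin{algorithm}[ht]
\caption{\textsc{Boxes}: selecting $k$ $(\epsilon,m)$-optimal arms}
\begin{algorithmic}[1]
\REQUIRE $\A,m,k,\epsilon,\delta$, with $k\le m\le n=|\A|$ and $\delta\le 1/(4e)$.
\STATE Set $\eta=\epsilon/5$, $t=\lceil r/3\rceil$, $M=m-t+1$ and $p=\frac t{14m}(\delta/2)^{1/t}$.
\STATE Place each arm independently and uniformly in one of $\lceil m/p\rceil$ boxes.
\STATE In each non-empty box, choose a \emph{winner} by \textsc{Median Elimination}$(\eta,p^2)$. Its \emph{score} is the average of $\lceil\frac1{2\eta^2}\ln\frac2{p^2}\rceil$ fresh pulls.
\STATE Let the \emph{candidates} be the $M$ winners with the highest scores, and let $\theta$ be the lowest of their scores.
\STATE Test the candidates in uniformly random order. A candidate \emph{passes} if the average of $\lceil\frac1{2\eta^2}\ln\frac{4m}\delta\rceil$ fresh pulls is at least $\theta-2\eta$. As soon as $k$ have passed, return them.
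\STATE If there are fewer than $M$ winners, or fewer than $k$ candidates pass, return any $k$ arms.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Correctness and Sample Complexity of \textsc{Boxes}]
\label{lem:boxes}
\textsc{Boxes} returns $k$ distinct $(\epsilon,m)$-optimal arms with probability at least $1-\delta$. Its expected number of pulls is
\[
O\Big(\frac1{\epsilon^2}\Big(n+n\ln\frac mr+\frac{nL}r+(k+\delta m)\ln\frac m\delta\Big)\Big).
\]
\end{lemma}

\begin{proof}
\textbf{Correctness.} We count two kinds of \emph{defect}. An arm $a_i$ with $i\le m$ \emph{collides} if it shares a box with some $a_j$, $j<i$. Given the boxes of the earlier arms, this has probability at most $p$. A non-empty box is \emph{faulty} if its winner's mean is more than $\eta$ below the best in the box, or more than $\eta$ away from its score. Given the placement, boxes are faulty independently, each with probability at most $2p^2$.

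So any specified defects occur together with probability at most the product of these bounds. Over all possible defects, the bounds sum to at most $mp+2p^2\lceil m/p\rceil\le5mp$. A union bound over sets of $t$ defects gives
\[
\Pr\{\text{at least } t \text{ defects}\}\le\frac{(5mp)^t}{t!}\le\Big(\frac{5emp}t\Big)^t\le\frac\delta2 .
\]
For the analysis, draw the test averages of all candidates before choosing the order. By Hoeffding's inequality, they are all within $\eta$ of their means with probability at least $1-\delta/2$. Let $G$ be the event that this holds and that there are at most $t-1$ defects. Then $\Pr(G)\ge1-\delta$.

On $G$, at least $M$ non-faulty boxes contain one of $a_1,\dots,a_m$. Their scores are at least $\mu_{a_m}-2\eta$, and therefore so is $\theta$. Every candidate that passes then has mean at least $\theta-3\eta\ge\mu_{a_m}-\epsilon$. A candidate from a non-faulty box has mean at least $\theta-\eta$, so it would pass. Thus at most $t-1$ candidates would fail. Since $3(t-1)\le r-1=m-k$, the number $g$ that would pass satisfies
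\[
g\ge m-2(t-1)\ge k+t-1 .
\]
In particular $g\ge k$, and the output is correct on $G$.

\textbf{Sample complexity.} Line~3 makes $O(n\epsilon^{-2}\ln\frac1p)$ pulls, and $\ln\frac1p\le\ln\frac{42m}r+\frac3r\ln\frac2\delta$. On $G$, more than half the candidates would pass. In a random order, the $k$-th of these has expected position $k(M+1)/(g+1)\le2k$. Outside $G$ there are at most $m$ tests. So line~5 makes at most $2k+\delta m$ tests in expectation, each with $O(\epsilon^{-2}\ln\frac m\delta)$ pulls.
\end{proof}

\subsection{Reduction to Small $m$}

Let $m'=\lceil2k+4\ln(2/\delta)\rceil=O(k+L)$. From $\ln\frac mr\ge\frac{k-1}m$ and $r\le m$ we get $\Phi\ge n(k-1+L)/m$. Together with $\delta L\le1$, this gives
\begin{equation}
\label{eq:absorb}
\frac{nm'}m=O(\Phi),\qquad (k+2\delta m')\ln\frac{2m'}\delta=O\Big(k\ln\frac k\delta\Big)=O(\Phi).
\end{equation}

If $m\le2m'$, run \textsc{Boxes} on the given instance. Here $n\le 2nm'/m$, so Lemma~\ref{lem:boxes} and~\eqref{eq:absorb} bound the expected number of pulls by $O(\Phi/\epsilon^2)$.

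If $m>2m'$, keep each arm independently with probability $2m'/m$. Run \textsc{Boxes} on the kept arms with parameters $m',k,\epsilon,\delta/2$, or return any $k$ arms if fewer than $m'$ are kept. The number of kept arms among $a_1,\dots,a_m$ is binomial with mean $2m'$. By Chernoff's bound, it is below $m'$ with probability at most $e^{-m'/4}\le\delta/2$. Otherwise every $(\epsilon,m')$-optimal kept arm is $(\epsilon,m)$-optimal in $\A$. The mistake probability is therefore at most $\delta$.

Since $m'-k+1\ge m'/2\ge\ln(2/\delta)$, the first three terms in Lemma~\ref{lem:boxes} are at most a constant times the number of kept arms, whose mean is $2nm'/m$. By~\eqref{eq:absorb}, the expected number of pulls is again $O(\Phi/\epsilon^2)$. \qed

\end{document}
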